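\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exponential cost of robust Stackelberg controllability\\ for a semilinear heat equation with equal weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the cost of the leader in the robust Stackelberg null control of a semilinear heat equation in dimension $N$, with zero initial state. Assume that the nonlinearity is not affine and has two bounded derivatives, that the follower's control and observation regions meet, and that the follower and the disturbance have the same large weight. For $N\le 9$ and large $K$, there are targets of $L^2$ norm $K$, vanishing in the second half of the time interval, for which no saddle point exists unless the leader has norm at least $\exp(cK^{4/(10-N)})$. The known bound for controlling the optimality system is linear in $K$. In a model geometry and for compactly supported nonlinearities, we show that the exponent $4/(10-N)$ is sharp for every $N\le9$, and that for $N\le3$ the cost is polynomial whenever the two large weights differ.
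\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded connected open set $\Omega\subset\R^N$ of class $C^2$, and put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. Let $\omega,\cO,\cO_d\subset\Omega$ be nonempty and open, with $\omega\cap\cO=\emptyset$. We study
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+f(y)=h\chi_\omega+v\chi_\cO+\psi\quad\text{in }Q,\\
y=0\quad\text{on }\Sigma,\qquad y(0)=y_0\quad\text{in }\Omega,
\end{cases}
\end{equation}
where, throughout the paper,
\[
f\in C^2(\R),\qquad f(0)=0,\qquad |f'|+|f''|\le M .
\]
The \emph{leader} $h$ has to achieve $y(T)=0$. The \emph{follower} $v$ tries to keep $y$ near a target $y_d$ in $\cO_d$, against the disturbance $\psi$.

Hern\'andez-Santamar\'ia and de Teresa \cite{HT} introduced this problem, which joins the hierarchic control of Lions \cite{Lions} to the robust control of \cite{BTZ}. It has since been studied with boundary controls \cite{HP}, and for the Navier--Stokes \cite{MT}, Kuramoto--Sivashinsky \cite{MB} and stochastic \cite{EOR} equations. The method is to replace the game between $v$ and $\psi$ by its first order optimality system and to drive that system to zero. In \cite{HT} this is done at a cost proportional to the data.

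We show that controlling the game itself can be exponentially more expensive, already in dimensions one, two and three.

\subsection{The control problem}

We write $\|\cdot\|$ for $L^2$ norms and $\|\cdot\|_p$ for the norm of $L^p(Q)$. Given weights $\gamma,\ell>0$, set
\[
J_r(v,\psi;h)=\frac12\iint_{\cO_d\times(0,T)}|y-y_d|^2+\frac{\ell^2}2\|v\|^2-\frac{\gamma^2}2\|\psi\|^2 .
\]

\begin{definition}
A leader $h\in L^2(\omega\times(0,T))$ \emph{admits a saddle point} if there is a pair $(\bar v,\bar\psi)\in L^2(\cO\times(0,T))\times L^2(Q)$ such that
\[
J_r(\bar v,\psi;h)\le J_r(\bar v,\bar\psi;h)\le J_r(v,\bar\psi;h)\qquad\text{for all }(v,\psi).
\]
It is \emph{admissible} if, in addition, the state of such a pair satisfies $y(T)=0$.
\end{definition}

We take $y_0=0$. Let $\mathcal D_K$ be the set of targets with $\|y_d\|\le K$ that vanish for $t>T/2$. These targets satisfy the decay condition at $t=T$ imposed in \cite{HT}. The cost of the problem is
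\[
\cC(K)=\sup_{y_d\in\mathcal D_K}\ \inf\{\|h\|:\ h\text{ is admissible}\},\qquad \inf\emptyset=+\infty .
\]

\subsection{Main results}

For $N\le9$ we put $\nu=4/(10-N)$. Our first result is a lower bound. It does not use the constraint $y(T)=0$.

\begin{theorem}\label{lower}
Assume that $f$ is not affine, $\cO\cap\cO_d\ne\emptyset$ and $y_0=0$. There are $\gamma_0,c,C>0$, depending only on the sets, $T$ and $f$, such that the following holds for $\gamma=\ell\ge\gamma_0$ and $K\ge C\gamma^2$.
\begin{enumerate}
\item[(a)] If $N\le9$, there is a smooth $y_d\in\mathcal D_K$ for which every leader admitting a saddle point satisfies
\[
\|h\|\ge\exp\big(c(K/\gamma^2)^{\nu}\big)-K .
\]
In particular, $\cC(K)$ obeys the same lower bound.
\item[(b)] For any $N$, if $y_d$ equals the constant $K$ for $t<T/2$ and vanishes afterwards, every leader admitting a saddle point satisfies $\|h\|\ge\exp\big(c(K/\gamma^2)^{1/3}\big)-CK$.
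\item[(c)] If $N\ge10$, then $\cC(K)=+\infty$. If $N\ge11$, then for every $\eps>0$ there is $y_d\in\mathcal D_\eps$, independent of $\gamma$, for which no leader admits a saddle point.
\end{enumerate}
\end{theorem}

The mechanism is the following. When $\gamma=\ell$, the follower and the disturbance cancel in $\cO$, so the leader can influence the state there only by diffusion. A saddle point, however, can exist only if the state in $\cO$ moves away from zero within a time $\tau\approx(\gamma^2/K)^\nu$. This costs $e^{c/\tau}$.

The scale $K\approx\gamma^2$ is the right one: for $N\le10$, $\omega\cap\cO_d\ne\emptyset$ and $K\le c\gamma^2$, the cost is at most linear (Remark \ref{small}). The second result shows that in Theorem \ref{lower}(a) the exponent cannot be raised and the condition $\gamma=\ell$ cannot be dropped.

\begin{theorem}\label{upper}
Assume that $f$ has compact support, $y_0=0$, and
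\begin{equation}\label{model}
\overline\cO\subset\Omega,\qquad|\partial\cO|=0,\qquad\omega=\Omega\setminus\overline\cO,\qquad\cO_d=\Omega .
\end{equation}
There are $\gamma_0,C>0$, depending only on the sets, $T$ and $f$, such that:
\begin{enumerate}
\item[(a)] if $N\le9$ and $\gamma=\ell\ge\gamma_0$, then $\cC(K)\le K^C\exp\big(C(K/\gamma^2)^\nu\big)$ for $K\ge\gamma^2$;
\item[(b)] if $N\le3$, $\gamma,\ell\ge\gamma_0$ and $\gamma\ne\ell$, then $\cC(K)\le C_{\gamma,\ell}K^{C}$ for $K\ge1$, with $C_{\gamma,\ell}$ independent of $K$.
\end{enumerate}
For the leaders that we construct, the saddle point is unique.
\end{theorem}

Thus, in this setting and for $f\not\equiv0$, equal weights give $\log\cC(K)\asymp K^{4/(10-N)}$ as $K\to\infty$. We prove no upper bound for large $K$ in a general geometry.

Theorem \ref{lower} bears on the main theorem of \cite{HT}. That theorem concerns $N\le6$ and all $\gamma,\ell$ above thresholds independent of the data, so it includes $\gamma=\ell$. Its leader satisfies the linear bound \eqref{linear} below. Under the assumptions of Theorem \ref{lower}, this leader therefore admits no saddle point for a large constant target. The source of the discrepancy is the estimate of the second derivative of $J_r$ in \cite[Section 2.1]{HT}, which omits a factor $\|y-y_d\|$. The controllability of the optimality system proved there is unaffected, and we use it.

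Sufficient conditions for critical points to be equilibria are known in Stackelberg--Nash problems, see \cite{AFS,YL}; in \cite{YL} the required weights grow with the norm of the leader. The closest negative results that we know are those of Pighin \cite{Pighin} and Christof and Hafemeyer \cite{CH}, on nonconvexity and nonuniqueness in tracking problems with one player. We know of no earlier lower bound for the leader that comes from the existence of an equilibrium.

Section \ref{s2} gives necessary and sufficient conditions for a saddle point, and Section \ref{s3} proves Theorem \ref{lower}. In Section \ref{s4} we build a special trajectory of the linear optimality system, which is used in Section \ref{s5} to prove Theorem \ref{upper}.

\section{The robust control problem}\label{s2}

Write $L=\partial_t-\Delta$, $L^*=-\partial_t-\Delta$, $Q_\tau=\Omega\times(0,\tau)$ and
\[
b=\gamma^{-2}-\ell^{-2},\qquad W=L^2(0,T;H^2\cap H^1_0)\cap H^1(0,T;L^2),\qquad W_0=\{w\in W:w(0)=0\}.
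\]
Equations in $Q$ carry homogeneous Dirichlet conditions. We use standard parabolic regularity \cite{LSU}, including the embedding $W\subset L^p(Q)$ for $p<\infty$ and $1/p\ge1/2-2/(N+2)$. Unless marked by a subscript, constants do not depend on $\gamma,\ell,K$ or the controls. We always take $\gamma_0\ge2$.

\subsection{Characterization of the saddle point}

The optimality system is
\begin{equation}\label{OS}
\begin{cases}
Ly+f(y)=h\chi_\omega+(\gamma^{-2}-\ell^{-2}\chi_\cO)q,& y(0)=y_0,\\
L^*q+f'(y)q=(y-y_d)\chi_{\cO_d},& q(T)=0 .
\end{cases}
\end{equation}
For large $\gamma,\ell$ the coupling term can be absorbed in the energy estimates, so every solution satisfies
\begin{equation}\label{apriori}
\|y\|+\|q\|_W\le C(\|y_0\|+\|h\|+\|y_d\|).
\end{equation}
Set $R(s,w)=f(s+w)-f(s)-f'(s)w$. The idea of certifying global optimality through the size of the adjoint state, used in part (ii) below, appears for one player in \cite{ADH}.

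\begin{lemma}\label{char}
Let $\gamma,\ell\ge1$.
\begin{enumerate}
\item[(i)] Every saddle point has the form $(-\ell^{-2}q|_\cO,\gamma^{-2}q)$, where $(y,q)$ solves \eqref{OS}. Moreover, for every $w\in W$ with compact support in $\cO\times(0,T)$,
\begin{equation}\label{twosided}
\Big|\iint_Q qR(y,w)\Big|\le C\max(\gamma,\ell)^2\|Lw\|^2 .
\end{equation}
\item[(ii)] Let $(y,q)$ solve \eqref{OS}, and assume that $|\iint_Q qR(y,w)|\le A\|w\|_W^2$ for all $w\in W_0$. If $\min(\gamma,\ell)^2\ge C(1+A)$, then $(-\ell^{-2}q|_\cO,\gamma^{-2}q)$ is the unique saddle point.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be the state of $(v,\psi)$, let $q$ solve the second equation of \eqref{OS}, and let $y+w$ be the state of $(v+v',\psi+\psi')$. Then $w\in W_0$, $\|w\|_W\le C\|v'\chi_\cO+\psi'\|$, and
\[
Lw+f'(y)w=v'\chi_\cO+\psi'-R(y,w).
\]
Testing this equation with $q$, we find that the increment of $J_r$ equals
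\begin{equation}\label{incr}
\begin{split}
&\iint_{\cO\times(0,T)}(q+\ell^2v)v'+\iint_Q(q-\gamma^2\psi)\psi'\\
&\qquad+\frac12\|w\chi_{\cO_d}\|^2+\frac{\ell^2}2\|v'\|^2-\frac{\gamma^2}2\|\psi'\|^2-\iint_QqR(y,w).
\end{split}
\end{equation}

(i) Choose $\delta\in(0,1]$ with $W\subset L^{2+2\delta}(Q)$. Since $|R(y,w)|\le C|w|^{1+\delta}$, the second line of \eqref{incr} is of higher order. The first line therefore vanishes at a saddle point, which gives \eqref{OS}.

For $w$ as in (i), the function $g=Lw+f(y+w)-f(y)$ is supported in $\cO\times(0,T)$, and $\|w\|+\|g\|\le C\|Lw\|$. Both $(v',\psi')=(g,0)$ and $(v',\psi')=(0,g)$ produce the state $y+w$. The increment is nonnegative in the first case and nonpositive in the second. This proves \eqref{twosided}.

(ii) Call the pair $(\bar v,\bar\psi)$. By \eqref{incr}, any change of $\bar v$ alone strictly increases $J_r$, and any change of $\bar\psi$ alone strictly decreases it. If $(v,\psi)$ is also a saddle point, then
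\[
J_r(\bar v,\bar\psi)\le J_r(v,\bar\psi)\le J_r(v,\psi)\le J_r(\bar v,\psi)\le J_r(\bar v,\bar\psi),
\]
so $(v,\psi)=(\bar v,\bar\psi)$.
\end{proof}

We recall what is known about the control of \eqref{OS}.

\begin{proposition}[{\cite[Sections 3 and 4]{HT}}]\label{HTprop}
Let $\omega\cap\cO_d\ne\emptyset$. There are $\gamma_0,C>0$ and a positive nondecreasing function $\rho$ on $[0,T)$, depending only on the sets, $T$ and $M$, with the following property. If $\gamma,\ell\ge\gamma_0$ and $y_0$, $\rho y_d$ are square integrable, there are a leader $h$ and a solution of \eqref{OS} with $y(T)=0$ and
\begin{equation}\label{linear}
\|h\|\le C(\|y_0\|+\|\rho y_d\|).
\end{equation}
The same holds when $f(y)$ and $f'(y)q$ are replaced by $a_1y$ and $a_2q$, where $\|a_i\|_\infty\le M$.
\end{proposition}

\begin{remark}\label{small}
If $N\le10$, then $W\subset L^3(Q)$. As $|R(y,w)|\le Mw^2/2$, Lemma \ref{char}(ii) applies with $A=C\|q\|_W$. By \eqref{apriori} and \eqref{linear}, the leader of Proposition \ref{HTprop} is thus admissible when $\gamma,\ell$ are large and $\|y_0\|+\|\rho y_d\|\le c\min(\gamma,\ell)^2$.
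\end{remark}

\subsection{A necessary condition on the target}

A large leader can make $q$ very large, so we eliminate $q$ from \eqref{twosided}. Assume that $f$ is not affine and, after a translation, that $0\in\cO\cap\cO_d$. Fix
\[
\eta,\zeta\in C_c^\infty(\{|x|<1\}\times(1,2)),\qquad\eta\ge0,\quad\|\eta\|=1,\quad\zeta=1\text{ on }\operatorname{supp}\eta .
\]
Write $u_r(x,t)=u(x/r,t/r^2)$. We consider $0<r\le r_0\le1$, where $2r_0^2<T/2$ and $\{|x|\le3r_0\}\subset\cO\cap\cO_d$.

\begin{lemma}\label{key}
There is $C_1>0$ such that, for $\gamma,\ell\ge1$, the state $y$ of any saddle point satisfies
\[
r^2\Big|\iint_Q y_d\,\eta_r\Big|\le C_1\max(\gamma,\ell)^2\big(r^{N-2}+\|L(\zeta_ry)\|^2\big).
\]
\end{lemma}

\begin{proof}
Choose $s_1,s_2$ with $f'(s_1)\ne f'(s_2)$. The map
\[
\Phi(z^1,z^2)=\Big(\sum_{i=1}^2(z^i-s_i),\ \sum_{i=1}^2\big(f(z^i)-f(s_i)\big)\Big)
\]
is a $C^2$ diffeomorphism from a neighborhood of $(s_1,s_2)$ onto a neighborhood of $0$. For a small $\eps>0$, independent of $r$, define functions of $(x,t)$ by
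\[
(z^1,z^2)=\Phi^{-1}(-\eps r^2\eta,\ \eps L\eta).
\]
They are bounded in $C^2$ uniformly in $r$, and $z^i=s_i$ outside $\operatorname{supp}\eta$. Put
\[
w_i=\zeta_r(z^i_r-y),\qquad\tilde w_i=\zeta_r(s_i-y).
\]
These functions belong to $W$ by interior regularity. We claim that
\begin{equation}\label{four}
\sum_{i=1}^2\big(R(y,w_i)-R(y,\tilde w_i)\big)=\eps r^2\big(L(\eta_r)+f'(y)\eta_r\big).
\end{equation}
Outside $\operatorname{supp}\eta_r$ both sides vanish. On $\operatorname{supp}\eta_r$ the left side is
\[
\sum_i\big(f(z_r^i)-f(s_i)\big)-f'(y)\sum_i(z^i_r-s_i)=\eps(L\eta)_r+\eps r^2f'(y)\eta_r,
\]
as claimed.

Multiply \eqref{four} by $q$ and integrate. By the adjoint equation, the right side gives $\eps r^2\iint(y-y_d)\eta_r$. To the four terms on the left we apply \eqref{twosided}, noting that, by scaling,
\[
\|Lw_i\|^2+\|L\tilde w_i\|^2\le C\big(r^{N-2}+\|L(\zeta_ry)\|^2\big).
\]
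Finally, $r^2|\iint y\eta_r|\le r^{(N+6)/2}\|\zeta_ry\|\le C(r^{N-2}+\|L(\zeta_ry)\|^2)$.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{s3}

We combine Lemma \ref{key} with the Gaussian decay of the heat kernel, a tool familiar from lower bounds for fast controls \cite{Miller}.

\begin{proposition}\label{gauss}
Let $y_0=0$, let $\gamma,\ell$ be large enough for \eqref{apriori}, and let $r\le r_0$. Assume that
\begin{equation}\label{big}
\Big|\iint_Qy_d\,\eta_r\Big|\ge2C_1\max(\gamma,\ell)^2\,r^{N-4}.
\end{equation}
Then every leader admitting a saddle point satisfies
\[
\|h\|+\|y_d\|\ge\frac{c\,r^{(N-2)/2}}{e^{-c/r^2}+|b|}.
\]
\end{proposition}

\begin{proof}
Lemma \ref{key} and \eqref{big} give $\|L(\zeta_ry)\|\ge r^{(N-2)/2}$. In $B=\{|x|<2r\}\times(0,2r^2)$ we have $Ly+f(y)=bq$. Expanding $L(\zeta_ry)$ and using Caccioppoli's inequality, we obtain
\[
\|L(\zeta_ry)\|\le Cr^{-2}\|y\|_{L^2(B)}+C|b|\,\|q\|.
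\]

Let $S$ be the right side of the first equation of \eqref{OS}, extended by zero, and let $\Gamma$ be the heat kernel of $\R^N$. Since $|f(y)|\le M|y|$ and $y_0=0$, comparison gives $|y|\le e^{MT}\Gamma*|S|$. The set $\Omega\setminus\cO$ is at distance at least $r_0$ from $\{|x|<2r\}$. By Cauchy--Schwarz, the part of $S$ supported there contributes at most $Ce^{-c/r^2}\|S\|$ to $|y|$ in $B$. The remaining part is $bq\chi_\cO$, and by Young's inequality it contributes at most $Cr^2|b|\,\|q\|$ to $\|y\|_{L^2(B)}$. After decreasing $c$, we get
\[
r^{(N-2)/2}\le C\big(e^{-c/r^2}+|b|\big)(\|h\|+\|q\|).
\]
We conclude by \eqref{apriori}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Here $b=0$. After decreasing $r_0$ and $c$, condition \eqref{big} implies
\begin{equation}\label{expo}
\|h\|+\|y_d\|\ge e^{c/r^2}.
\end{equation}

(a) Take $y_d=Kr^{-(N+2)/2}\eta_r$, which has norm $K$. Condition \eqref{big} reads
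\begin{equation}\label{scale}
Kr^{(10-N)/2}\ge2C_1\gamma^2 .
\end{equation}
We choose $r$ to have equality. Then $r\le r_0$ if $K\ge C\gamma^2$, and $r^{-2}=(K/(2C_1\gamma^2))^\nu$.

(b) Now $\iint y_d\eta_r=Kr^{N+2}\iint\eta$ and $\|y_d\|\le CK$. Hence \eqref{big} holds when $r^6$ is a suitable fixed multiple of $\gamma^2/K$.

(c) If $N\ge10$ and $K\ge2C_1\gamma^2$, then \eqref{scale} holds for every $r\le r_0$, and we let $r\to0$ in \eqref{expo}. If $N\ge11$, put $r_j=2^{-j}r_0$ and
\[
y_d=\delta\sum_{j\ge1}r_j^{1/4-(N+2)/2}\eta_{r_j}.
\]
The terms have disjoint supports, and $y_d\in\mathcal D_\eps$ for small $\delta>0$. We have $\iint y_d\eta_{r_j}=\delta r_j^{N/2+5/4}$ and $N/2+5/4<N-4$. So, whatever $\gamma$ is, \eqref{big} holds for all large $j$. No $h$ satisfies \eqref{expo} for all these $r_j$.
\end{proof}

\section{The null controllability problem: a reference trajectory}\label{s4}

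From now on we assume \eqref{model}, and we put $T_1=5T/8$, $T_2=3T/4$. The leader will add to the state a large multiple of a trajectory $Y$ that goes from zero to zero. This moves the state out of $\operatorname{supp}f$, except where $Y$ is very small. There we must control the adjoint state $P$ that comes with $Y$, and this is the role of \eqref{field}.

\begin{proposition}\label{ref}
There are $b_0,C_0>0$ such that, for $|b|\le b_0$, there exist $Y\in W_0$ and $P\in W$, vanishing for $t\ge T_2$, with the following properties.
\begin{enumerate}
\item[(i)] $L^*P=Y$ in $Q$, and $LY=bP$ in $\cO\times(0,T)$.
\item[(ii)] There is a smooth space-time vector field $X$ on $\overline\Omega\times[0,T_2)$ with $|X|+|\operatorname{div}X|\le C_0$ and
\begin{equation}\label{field}
|P|\le XY+C_0\,t^{-21/20}|Y|\qquad\text{in }Q_{T_2},
\end{equation}
where $XY=X\cdot\nabla_{x,t}Y$. The field vanishes near $t=0$, tends uniformly to $0$ as $t\to T_2$, and has no spatial component near $\partial\Omega$.
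\item[(iii)] If $b=0$, then $(e^{C_0/t}|Y|)^{-1/4}\in L^1(Q_{T_1})$. If $b\ne0$, then $|Y|^{-1/4}\in L^1(Q_{T_1})$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to one space variable.}
Take $\alpha\in C_c^\infty(\Omega)$ with $\alpha=x_1$ in $\cO$, and put $D=\|\alpha\|_\infty$. Let $\varphi$ be smooth and positive in $\Omega$, equal to $1$ near $\operatorname{supp}\alpha$, and equal to the first Dirichlet eigenfunction near $\partial\Omega$. Then $m=\Delta\varphi/\varphi$ is smooth, vanishes in $\cO$, and is constant near $\partial\Omega$.

We look for $P=\varphi p$ and $Y=L^*P=\varphi U$. If $p(x,t)=Z(\alpha(x),t)$ for a function $Z(\xi,t)$, then
\[
U=\cA Z:=-\big(Z_t+|\nabla\alpha|^2Z_{\xi\xi}+\Delta\alpha\,Z_\xi+mZ\big)\big|_{\xi=\alpha(x)} .
\]
Both $p$ and $U$ are independent of $x$ near $\partial\Omega$. The equation $LY=bP$ holds in $\cO$ provided that
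\begin{equation}\label{Z}
Z_{\xi\xi\xi\xi}=Z_{tt}+bZ .
\end{equation}

\emph{Step 2: the two ends.}
Set
\[
\Psi_0(\xi)=\tfrac14(\xi+A)^2,\qquad\Psi_1(\xi)=-\tfrac14(\xi+Ae^{3\pi i/8})^2,\qquad H_j(\xi,s)=s^{-1/2}e^{-\Psi_j(\xi)/s}.
\]
Fix $A$ so large that $\operatorname{Re}\Psi_j>0$ and $\operatorname{Im}\Psi_1<0$ on the complex disc $|\xi|\le2D$. The functions $H_j$ are flat at $s=0$ and satisfy $\partial_sH_j=(-1)^j\partial_\xi^2H_j$. Hence they solve \eqref{Z} with $b=0$, in the variables $(\xi,s)$.

For $|b|\le1$ we use the classical transmutation with the Bessel kernel $\kappa(s,s')=J_0\big(\sqrt{b(s^2-s'^2)}\big)$. This kernel is entire, equals $1$ on the diagonal, and satisfies $\kappa_{ss}-\kappa_{s's'}+b\kappa=0$. For $u$ flat at $0$, put
\[
\mathcal Tu(s)=\int_0^s\kappa(s,s')u'(s')\,ds'=u(s)-\int_0^s\kappa_{s'}(s,s')u(s')\,ds' .
\]
Integration by parts gives $(\partial_s^2+b)\mathcal Tu=\mathcal Tu''$, so $\mathcal TH_j$ solves \eqref{Z}. It is holomorphic in $|\xi|<2D$ and analytic in $s>0$ and $b$. For fixed $k$, the function $s^{-k}|H_j|$ increases for small $s$. The last integral is therefore of lower order, and for all $k,l\ge0$
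\begin{equation}\label{asym}
\partial_\xi^k\partial_s^l\mathcal TH_j=(-\Psi_j'/s)^k(\Psi_j/s^2)^lH_j\,(1+O(s)),
\end{equation}
uniformly in $\xi\in[-D,D]$ and $|b|\le1$.

Define $Z_0(\xi,t)=-\mathcal TH_0(\xi,t)$ and $Z_1(\xi,t)=\mathcal TH_1(\xi,s)$, where from now on $s=T_2-t$. Both solve \eqref{Z}. Since $(\Psi_j')^2=(-1)^j\Psi_j$, formula \eqref{asym} gives
\begin{align*}
\cA Z_0&=(1+|\nabla\alpha|^2)\Psi_0\,t^{-2}H_0\,(1+O(t)),\\
\cA Z_1&=(1+|\nabla\alpha|^2)\Psi_1\,s^{-2}H_1\,(1+O(s)),\qquad
\frac{\partial_t\cA Z_1}{\cA Z_1}=-\Psi_1s^{-2}(1+O(s)).
\end{align*}
Write $\cA Z_1=\varrho e^{i\vartheta}$ for small $s$. We can thus fix $t_0<T/16$, independent of $b$, such that
\begin{gather}
\cA Z_0\ge c|Z_0|,\qquad \cA Z_0\ge e^{-C/t}\qquad(0<t\le2t_0),\label{start}\\
|Z_1|\le Cs^2\varrho,\qquad|\varrho_t|\le Cs^{-2}\varrho,\qquad cs^{-2}\le\vartheta_t\le Cs^{-2}\qquad(0<s\le2t_0).\label{finish}
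\end{gather}

\emph{Step 3: gluing.}
We cut off solutions in time by Tychonoff's series, as in \cite{Jones,MRR}. Let $Z$ solve \eqref{Z} and be analytic in $t\in(0,T_2)$ and holomorphic in $|\xi|<2D$. For $\theta=\theta(t)$ of Gevrey order $3/2$, put
\[
\theta\diamond Z=\sum_{j=0}^3\sum_{k\ge0}\frac{\xi^{4k+j}}{(4k+j)!}(\partial_t^2+b)^k\big[\theta(t)\,\partial_\xi^jZ(0,t)\big].
\]
On compact time intervals the last factor is $O\big(C^k((2k)!)^{3/2}\big)$. So the series converges with all its derivatives, locally uniformly and uniformly in $b$. Its sum solves \eqref{Z}. It equals $Z$ on open intervals where $\theta=1$, and $0$ on those where $\theta=0$.

Let $\theta_0$ equal $1$ near $[0,2t_0]$ and $0$ near $[T_2-2t_0,T_2]$. Let $\theta_1$ be supported in $(t_0,T_2-t_0)$ and equal $1$ near $I_0=[2t_0,T_2-2t_0]$. Both are taken of Gevrey order $3/2$. The function $E=\exp(\lambda\xi+\sqrt{\lambda^4-b}\,t)$ solves \eqref{Z}, and $\cA E<0$ everywhere for a large fixed $\lambda$. Define
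\[
Z_*=\theta_0\diamond Z_0+\operatorname{Re}\big((1-\theta_0)\diamond Z_1\big),\qquad Z=Z_*+\eps\,\theta_1\diamond E .
\]

Put $I=[t_0/2,T_2-t_0/2]$, and first take $b=0$. By Sard's theorem there are arbitrarily small $\eps$ for which $-\eps$ is a regular value of $\cA Z_*/\cA E$. Then $U=\cA Z$ and $\nabla_{x,t}U$ have no common zero in $\overline\Omega\times I_0$. On the closure of the rest of $\overline\Omega\times I$, this is true for $\eps=0$ by \eqref{start} and \eqref{finish}, hence also for small $\eps$. Fix such an $\eps$. By continuity in $b$, there is $b_0>0$ such that, for $|b|\le b_0$,
\begin{equation}\label{middle}
|U|+|\nabla_{x,t}U|^2\ge c,\qquad|p|+\|U\|_{C^2}\le C\qquad\text{on }\overline\Omega\times I .
\end{equation}

\emph{Step 4: a faster start when $b\ne0$.}
The real function $\beta(t)=\operatorname{sgn}(b)\cos(\sqrt b\,t)$ solves \eqref{Z}. Put $u_1=-\beta(0)m$ and $u_2=-\Delta(\varphi u_1)/(2\varphi)$. These functions vanish in $\cO$ and are constant near $\partial\Omega$. Let
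\[
\tilde p=(\theta_0\diamond\beta)(\alpha(x),t)+\theta_0(t)(tu_1+t^2u_2),\qquad\tilde U=\varphi^{-1}L^*(\varphi\tilde p).
\]
The pair $(\varphi\tilde U,\varphi\tilde p)$ satisfies (i) and vanishes for $t\ge T_2-2t_0$. A Taylor expansion gives $\tilde U=|b|t+O(t^2)$. Hence, for some $t_b\in(0,t_0)$,
\[
\tilde U\ge|b|t/2,\qquad|\tilde p|\le t^{-21/20}\tilde U\qquad(0<t\le t_b).
\]
Replace $(p,U)$ by $(p,U)+\eps_b(\tilde p,\tilde U)$. If $\eps_b>0$ is small, then \eqref{middle}, and the inequalities $U>0$ and $U\ge c|p|$ on $[t_b,t_0]$, persist with constants independent of $b$. On $(0,t_b]$ both contributions to $U$ are positive. So, for all $|b|\le b_0$,
\begin{equation}\label{start2}
|p|\le Ct^{-21/20}U\qquad(0<t\le t_0),
\end{equation}
and $U\ge c_bt$ on this interval if $b\ne0$.

\emph{Step 5: conclusion.}
By construction, $Y\in W_0$, $P\in W$ and (i) holds. We check \eqref{field} on three overlapping time intervals. On $(0,t_0)$ it holds with $X=0$, by \eqref{start2}.

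On $I$, take $X=C\nabla_{x,t}U$. The support of $\nabla_xU$ lies in a fixed compact subset of $\Omega$, where $|\nabla\varphi|\le C\varphi$. Thus $XY\ge C\varphi|\nabla_{x,t}U|^2-C'|Y|$, and \eqref{field} follows from \eqref{middle}.

On $(T_2-t_0,T_2)$ we have $Y=\varphi\varrho\cos\vartheta$. By \eqref{finish} and the inequality $\varphi\varrho\cos^2\vartheta\le|Y|$,
\[
-s^4\sin\vartheta\;Y_t\ge cs^2\varphi\varrho\sin^2\vartheta-C|Y|\ge c'|P|-C'|Y| .
\]
Here we take $X=-Cs^4\sin\vartheta\,\partial_t$, whose divergence is $O(s^2)$. A partition of unity in $t$ joins the three fields and gives (ii).

Finally, $\varphi^{-1/2}$ is integrable by Hopf's lemma, and $|U|^{-1/2}$ is integrable on $\Omega\times I$ by \eqref{middle}. Cauchy--Schwarz and the lower bounds for $U$ on $(0,t_0]$ give (iii).
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{s5}

We treat both cases together. In case (a), $b=0$ and $N\le9$. In case (b), $b\ne0$ and $N\le3$. We take $\gamma_0$ so large that $|b|\le\gamma_0^{-2}\le b_0$, and we fix $y_d\in\mathcal D_K$.

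Under \eqref{model}, solving \eqref{OS} with $y(T)=0$ amounts to finding $y\in W_0$ and $q\in W$ with
\begin{equation}\label{reduced}
Ly+f(y)=bq\ \text{ in }\cO\times(0,T),\qquad L^*q+f'(y)q=y-y_d\ \text{ in }Q,\qquad y(T)=q(T)=0 .
\end{equation}
The leader is then $h=(Ly+f(y)-\gamma^{-2}q)|_\omega$. Since $f$ has compact support,
\begin{equation}\label{decay}
|f'(s)|\le\frac C{1+s^2},\qquad|R(s,w)|\le\frac{Cw^2}{1+s^2}.
\end{equation}
Indeed, for large $|s|$ we have $R(s,w)=f(s+w)$, which vanishes unless $|w|\ge|s|/2$.

We also need an inequality on short time intervals. For $u\in W$, $N\le10$ and $\tau\le T$,
\begin{equation}\label{slab}
\|u\|_{L^3(Q_\tau)}\le C\tau^{\frac{10-N}{12}}\Big(\|u_t\|_{L^2(Q_\tau)}+\|\Delta u\|_{L^2(Q_\tau)}+\|\nabla u(0)\|+\tau^{-\frac12}\|u(0)\|\Big).
\end{equation}
To see this, let the bracket equal $1$. On $(0,\tau)$, the function $u$ is bounded in $L^2(H^2)\cap L^\infty(H^1)\subset L^3(H^{5/3})$, and its norm in $L^3(L^2)$ is at most $\tau^{5/6}$. Now interpolate and use $H^{N/6}\subset L^3$.

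\medskip
\emph{Step 1: a linear trajectory that carries the target.}
We construct $\hat y\in W_0$ and $\hat q\in W$, vanishing for $t\ge T_1$, such that
\[
L\hat y=b\hat q\ \text{ in }\cO\times(0,T),\qquad L^*\hat q=\hat y-y_d\ \text{ in }Q .
\]
With $X$ from Proposition \ref{ref}, we put $F=|\hat q|+|X\hat y|+C_0t^{-21/20}|\hat y|$.

In case (b), apply Proposition \ref{HTprop} on $(0,T_1)$ with $a_1=a_2=0$. This gives $\|\hat y\|_W+\|\hat q\|_W\le CK$. By Hardy's inequality $\|\hat y/t\|\le CK$, and $t^{-1/20}\in L^{14}$. Hence
\begin{equation}\label{Fb}
\|F\|_{7/4}\le CK .
\end{equation}

In case (a), let $0<\tau\le\min(1,T/2)$ be a parameter. Let $q^0$ solve $L^*q^0=-y_d$ with $q^0(T)=0$. It vanishes for $t\ge T/2$, and $\|q^0\|_W+\|\nabla q^0(0)\|\le CK$. Let $\Pi$ be the spectral projection of $-\Delta$ onto the eigenvalues at most $1/\tau$, and put $p^0(t)=-e^{-t\Delta}\Pi q^0(0)$. Then $L^*p^0=0$ and $\|\Delta^kp^0(t)\|\le C\tau^{-k}Ke^{T/\tau}$.

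Fix $\phi\in C_c^\infty(\Omega)$ equal to $1$ in $\cO$, a closed ball $B\subset\Omega\setminus\operatorname{supp}\phi$, and times $T/2<t_1<t_2<T_1$. The heat equation is null controllable from $B$, with a control bounded by a constant times the $L^2$ norm of the datum \cite{FI}. Reversing time, we obtain $p^1$ such that $L^*p^1$ is supported in $B\times[t_1,t_2]$ and
\[
p^1=p^0\ \text{ for }t\le t_1,\qquad p^1=0\ \text{ for }t\ge t_2,\qquad\|p^1\|\le CKe^{T/\tau}.
\]
Let $\theta(t)$ be smooth, equal to $1$ for $t\le t_1$ and to $0$ for $t\ge t_2$. Put
\[
p^2=\phi p^1+(1-\phi)\theta p^0,\qquad\hat q=q^0+p^2,\qquad\hat y=L^*p^2 .
\]
Then $\hat y$ vanishes in $\cO$ and for $t\notin[t_1,t_2]$. Interior regularity for $p^1$ and elliptic regularity for $p^0$ give
\begin{equation}\label{Fa}
\|\hat y\|_W+\|\hat q\|_W+\|F\|_3\le CKe^{C/\tau}.
\end{equation}
In $Q_\tau$ we have $F=|\hat q|$, $\hat q=q^0+p^0$ and $\|\Delta p^0(t)\|\le C\tau^{-1/2}K$. Also $\hat q(0)=(1-\Pi)q^0(0)$, so $\|\hat q(0)\|\le C\tau^{1/2}K$ and $\|\nabla\hat q(0)\|\le CK$. By \eqref{slab},
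\begin{equation}\label{Fslab}
\|F\|_{L^3(Q_\tau)}\le CK\tau^{(10-N)/12}.
\end{equation}

\medskip
\emph{Step 2: adding the reference trajectory.}
For $\Lambda\ge1$ set
\[
\bar y=\Lambda Y+\hat y,\qquad\bar q=\Lambda P+\hat q,\qquad\sigma=(1+\bar y^2)^{-1},\qquad V=\sigma|\bar q| .
\]
The function $V$ vanishes for $t\ge T_2$. In $Q_{T_2}$, inequality \eqref{field} gives
\[
V\le X(\arctan\bar y)+C_0t^{-21/20}+\sigma F .
\]
Multiply by a nonnegative $g\in W^{1,1}(Q)$ and integrate by parts, first for bounded $g$ and then by truncation. There are no boundary terms, and $\arctan$ is bounded. Therefore
\begin{equation}\label{star}
\iint_QVg\le C\iint_Q\big(|\nabla_{x,t}g|+t^{-21/20}g\big)+\iint_Q\sigma Fg,
\end{equation}
with $C$ independent of $\Lambda$.

Since $1+\Lambda^2Y^2\le2(1+\bar y^2)(1+\hat y^2)$, we have $\sigma\le\sigma^{1/16}\le C(1+|\hat y|)^{1/8}|\Lambda Y|^{-1/8}$. Cauchy--Schwarz and Proposition \ref{ref}(iii) give, in the two cases,
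\[
\text{(a)}\ \iint_{Q_{T_1}\setminus Q_\tau}\sigma\le C\big(Ke^{C/\tau}/\Lambda\big)^{1/8},\qquad\quad
\text{(b)}\ \iint_{Q_{T_1}}\sigma\le C_b(K/\Lambda)^{1/8}.
\]
Recall that $\sigma\le1$ and that $F=0$ for $t\ge T_1$. By H\"older's inequality, \eqref{Fb} and \eqref{Fa}, we can fix
\begin{equation}\label{Lambda}
\begin{aligned}
&\text{(a)}\quad\Lambda=(Ke^{1/\tau})^C&&\text{such that}\quad\|\sigma F\|_{L^{11/4}(Q\setminus Q_\tau)}\le1,\\
&\text{(b)}\quad\Lambda=C_bK^C&&\text{such that}\quad\|\sigma F\|_{3/2}\le1 .
\end{aligned}
\end{equation}
Let $d=11/7$ in case (a) and $d=3$ in case (b) be the conjugate exponents, and put
\[
\mathcal N(g)=\iint_Q\big(|\nabla_{x,t}g|+t^{-21/20}g\big)+\|g\|_d .
\]
Then \eqref{Fslab} and \eqref{star} yield
\begin{equation}\label{star2}
\iint_QVg\le C\mathcal N(g)+CK\tau^{(10-N)/12}\|g\|_{L^{3/2}(Q_\tau)},
\end{equation}
where the last term is absent in case (b).

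Let $\cG k$ be the solution of $Lg=k$, $g(0)=0$, and let $\cG^*$ be the adjoint operator. Both preserve positivity. Maximal regularity, the parabolic Sobolev embeddings and Hardy's inequality give
\[
\mathcal N(\cG k)\le C\|k\|_{3/2}\quad(k\ge0),\qquad\mathcal N(w^2)+\|w^2\|_{3/2}\le C\|w\|_W^2\quad(w\in W_0).
\]
Moreover, $\|\cG k\|_{L^{3/2}(Q_\tau)}\le\tau\|k\|_{L^{3/2}(Q_\tau)}$, and $\|w^2\|_{L^{3/2}(Q_\tau)}\le C\tau^{(10-N)/6}\|w\|_W^2$ by \eqref{slab}. Hence
\begin{equation}\label{form}
\iint_Q(V+\cG^*V)\,w^2\le C\mathcal E\|w\|_W^2\qquad(w\in W_0),
\end{equation}
where $\mathcal E=1+K\tau^{1/\nu}$ in case (a) and $\mathcal E=1$ in case (b). In case (b), \eqref{star2} and duality also give
\begin{equation}\label{L3}
\|\cG^*V\|_3\le C .
\end{equation}

\medskip
\emph{Step 3: the nonlinear correction.}
Let $\mathcal B$ be the set of pairs $(z,\pi)\in W\times W$ such that
\[
|z|\le R_0\ \text{ in }Q_{T_2},\qquad\|z\|_W\le R_1,\qquad\|b\pi\|_3\le1,\qquad\|\pi\|_W\le R_2,
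\]
with radii chosen below. It is convex and compact in $L^2(Q)^2$. Put $a(z)=\int_0^1f'(sz)\,ds$. To $(z,\pi)\in\mathcal B$ we associate the set of pairs $(y_1,q_1)\in W_0\times W$ with $\|y_1\|_W\le R_1$, $y_1(T)=q_1(T)=0$, and
\[
\begin{cases}
Ly_1=b\pi\chi_\cO-f(\bar y+z)&\text{in }Q_{T_2},\\
Ly_1+a(z)y_1=bq_1&\text{in }\cO\times(T_2,T),\\
L^*q_1+f'(\bar y+z)q_1=y_1-f'(\bar y+z)\bar q&\text{in }Q .
\end{cases}
\]

The first equation determines $y_1$ in $Q_{T_2}$ and bounds it there, both in the norm of $W$ and in $L^\infty$, by fixed constants. For the latter bound, note that $f$ is bounded and that either $b=0$ or $3>(N+2)/2$. This fixes $R_0$.

On $(T_2,T)$ we have $\bar y=\bar q=0$. Apply Proposition \ref{HTprop} there, with datum $y_1(T_2)$, zero target, $a_1=a(z)$ and $a_2=f'(z)$, and then continue $q_1$ backward to $t=0$. This shows that the associated set is nonempty for a fixed $R_1$. It is also convex.

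By \eqref{decay} and the bound on $z$, we have $|f'(\bar y+z)\bar q|\le CV$. Comparison gives
\begin{equation}\label{q1}
|q_1|\le C\,\cG^*(|y_1|+V).
\end{equation}
In case (b), \eqref{L3} now implies $\|bq_1\|_3\le C\gamma_0^{-2}\le1$ for large $\gamma_0$. In case (a) this condition is void. Finally, $\|q_1\|_W\le R_2:=C(1+\|\bar q\|)$.

We have thus defined a set-valued map from $\mathcal B$ to itself. Its graph is closed, because the coefficients converge boundedly and almost everywhere along subsequences. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $(y_1,q_1)$. The functions $y=\bar y+y_1$ and $q=\bar q+q_1$ solve \eqref{reduced}.

\medskip
\emph{Step 4: the saddle point and the cost.}
Since $|y-\bar y|\le R_0$ wherever $\bar q\ne0$, estimates \eqref{decay}, \eqref{form} and \eqref{q1} give
\[
\Big|\iint_QqR(y,w)\Big|\le C\iint_Q(V+|q_1|)\,w^2\le C\mathcal E\|w\|_W^2\qquad(w\in W_0).
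\]
Here we also used $\|\cG^*|y_1|\,\|_3\le C$. In case (a), choose $\tau=c(\gamma^2/K)^\nu$ with a small fixed $c$, so that $\mathcal E=1+c^{1/\nu}\gamma^2$. In both cases Lemma \ref{char}(ii) applies once $\gamma_0$ is large, independently of $K$. The leader $h$ is therefore admissible, and its saddle point is unique.

Its norm is at most $C(1+\|\bar y\|_W+\|\bar q\|)$. By Step 1 and \eqref{Lambda}, this is bounded by $(Ke^{1/\tau})^C$ in case (a) and by $C_bK^C$ in case (b). These are the stated bounds. \qed

\end{document}
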